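# The exact inertia–stepsize region of an adaptive inertial proximal gradient method for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial Tseng-type proximal gradient method with adaptive stepsize for solvable convex minimization problems whose smooth part has a Lipschitz gradient. Let $\delta\in(0,1)$ be the stepsize parameter, let $\theta_n\ge0$ be the inertial parameters, and put
$$K(\theta)=\theta^2+\tfrac12(1+\theta)\Big(1+\theta+\sqrt{(1+\theta)^2+8\theta^2}\Big).$$
If $\theta=\limsup\theta_n<1$ and $\delta^2K(\theta)\le1$, then the iterates converge weakly and the objective error at the proximal points is $o(1/n)$. Neither summability nor monotonicity of $\{\theta_n\}$ is needed. The condition is exact: for every sequence $\theta_n\to\theta\in(0,1]$ with $\delta^2K(\theta)>1$, the method cycles on some problem in $\mathbb R^3$. With the inertial parameters of FISTA, the method converges weakly on all problems if and only if $\delta\le(3+2\sqrt3)^{-1/2}$, and the objective error is then $O(1/n^2)$.

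**Keywords:** convex minimization; forward-backward-forward method; adaptive stepsize; inertial method; weak convergence; cycles

**Mathematics Subject Classification:** 65K05, 90C25, 90C30

## 1. Introduction

This paper concerns the problem
$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1.1}$$
on a real Hilbert space $H$. Both functions are convex, $g$ is proper and lower semicontinuous, and $f$ has an $L$-Lipschitz gradient.

In 2000, Tseng [17] added a second forward step to the forward-backward method. With an inertial step in front, his scheme reads
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)).\end{aligned}\tag{1.2}$$
Inertial versions of Tseng's method have been studied for monotone inclusions in [2, 7, 9, 14], among others. When $L$ is unknown, one fixes $\delta\in(0,1)$ and uses
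$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\Big\}.\tag{1.3}$$

In 2009, Beck and Teboulle [6] obtained the rate $O(1/n^2)$ for the inertial forward-backward method **(FISTA)** with
$$t_1=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\qquad\theta_n=\frac{t_n-1}{t_{n+1}}.\tag{1.4}$$
Attouch and Cabot [3] treated more general sequences $\{t_n\}$. Convergence of the iterates under (1.4) was proved in 2025 by Jang and Ryu [11] for Nesterov's method and by Boţ, Fadili and Nguyen [8] for FISTA. These methods have no second forward step. Monteiro and Svaiter [15] accelerated proximal extragradient steps, using an extrapolation different from that in (1.2).

In 2020, Boţ, Sedlmayer and Vuong [9] analysed a relaxed form of (1.2)–(1.3) for monotone inclusions. Without relaxation, their theorem gives weak convergence when $\{\theta_n\}$ is nondecreasing and its limit $\theta<1$ satisfies
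$$(1+\delta)(2\theta^2-\theta+1)<2(1-\theta)^2.\tag{1.5}$$
This forces $\theta<1/3$.

In 2022, Kesornprom and Cholamjiak [12, Theorem 3.1] proved weak convergence of (1.2)–(1.3) for problem (1.1) under the condition $\sum\theta_n<\infty$. They left the rate for future work. Their experiments use $\delta=0.5$ and FISTA's inertia, which is switched off after 1000 iterations.

We determine how much inertia the method tolerates on problem (1.1). The answer is expressed by the increasing function
$$K(\theta)=\theta^2+\tfrac12(1+\theta)\Big(1+\theta+\sqrt{(1+\theta)^2+8\theta^2}\Big),\qquad K(0)=1,\quad K(1)=3+2\sqrt3.\tag{1.6}$$
For nonnegative inertial parameters we prove three results.

1. If $\bar\theta=\limsup\theta_n<1$ and $\delta^2K(\bar\theta)\le1$, then $\{x_n\}$ converges weakly and $F(y_n)-\min F=o(1/n)$ (Theorem 3.1). The case $\bar\theta=0$ already contains the theorem of [12]. For $\delta=0.5$ the bound on the inertia is about $0.677$, whereas (1.5) gives about $0.186$.
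2. If $\delta\le\delta_*:=K(1)^{-1/2}\approx0.3933$, then (1.4) can be used without truncation. The iterates converge weakly and $F(y_n)-\min F=O(1/n^2)$ (Theorem 3.2).
3. For each prescribed sequence $\theta_n\to\theta\in(0,1]$ with $\delta^2K(\theta)>1$, there is a problem in $\mathbb R^3$ on which the method cycles (Theorem 3.3). Hence the conditions on $\delta$ in the first two results are best possible.

The proof of Theorem 3.1 compares $y_n$ with a moving average of the earlier proximal points. This device is related to the weighted off-by-one inequalities of Lessard, Recht and Packard [13]. Here the averaging weight depends on the next inertial parameter, which allows irregular sequences $\{\theta_n\}$. The counterexample draws on convex interpolation [16] and on the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [10] used for the heavy ball method.

## 2. Basic definitions and lemmas

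We write $\partial g$ for the convex subdifferential of $g$. For $\lambda>0$, the proximal operator is characterized by
$$y=\operatorname{prox}_{\lambda g}(z)\iff z-y\in\lambda\,\partial g(y).\tag{2.1}$$

**Lemma 2.1** (Baillon–Haddad, see [4]). *If $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, then*
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2\quad\text{for all }x,y\in H.$$

**Lemma 2.2** (Opial, see [4]). *Let $\emptyset\ne S\subset H$. Suppose that $\lim\|x_n-p\|$ exists for every $p\in S$ and that every weak sequential cluster point of $\{x_n\}$ lies in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be real sequences.*

*(i) If both are nonnegative, $\alpha_{n+1}\le c\alpha_n+\beta_n$ with $0\le c<1$, and $\{\beta_n\}\in\ell^p$ with $p\in\{1,2\}$, then $\{\alpha_n\}\in\ell^p$.*

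*(ii) If $\{\alpha_n\}$ is nonnegative, nonincreasing and summable, then $\alpha_n=o(1/n)$.*

*(iii) If $t_n\ge1$, $\sum1/t_n=\infty$, $\alpha_n=(1-1/t_n)\alpha_{n-1}+\beta_n/t_n$ and $\beta_n\to\beta\in\mathbb R$, then $\alpha_n\to\beta$.*

*Proof.* Part (i) is Young's inequality for convolution with $\{c^n\}$. Part (ii) follows from $n\alpha_n/2\le\sum_{i\ge n/2}\alpha_i$. For (iii), if $|\beta_i-\beta|\le\varepsilon$ for $i>l$, then
$$|\alpha_n-\beta|\le\varepsilon+|\alpha_l-\beta|\prod_{i=l+1}^n(1-1/t_i),$$
and the product tends to zero. □

## 3. Main results

The following assumptions are in force throughout.

(A1) $\Omega=\operatorname{argmin}(f+g)\neq\emptyset$.

(A2) $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex.

(A3) $f:H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz for some $L>0$.

**Algorithm 3.1** ([12]). Choose $x_0=x_1\in H$, $\lambda_1>0$, $\delta\in(0,1)$ and numbers $\theta_n\ge0$. For $n\ge1$:

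**Step 1.** Compute $w_n$, $y_n$ and $x_{n+1}$ by (1.2).

**Step 2.** If $\nabla f(w_n)\ne\nabla f(y_n)$, compute $\lambda_{n+1}$ by (1.3). Otherwise put $\lambda_{n+1}=\lambda_n$.

We write $\Phi=F-\min F$, $\kappa=1/(\lambda_1L)$ and
$$d_n=x_n-x_{n-1},\qquad r_n=w_n-y_n,\qquad a_n=x_{n+1}-y_n,\qquad v_n=w_n-x_{n+1}=r_n-a_n.$$

**Remark 3.1.** As observed in [9, 12], $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\delta/L\}$. Hence $\delta_n:=\delta\lambda_n/\lambda_{n+1}\to\delta$. Since $a_n=\lambda_n(\nabla f(w_n)-\nabla f(y_n))$, Step 2, Lemma 2.1 and (2.1) give, respectively,
$$\|a_n\|\le\delta_n\|r_n\|,\qquad\langle a_n,r_n\rangle\ge\kappa\|a_n\|^2,\qquad v_n\in\lambda_n\partial F(y_n).\tag{3.1}$$

The first lemma is the estimate behind [12, Lemma 3.1], with the objective error retained.

**Lemma 3.1.** *Let $p\in\Omega$ and $h_n=\|x_n-p\|^2$. Then*
$$h_{n+1}-h_n-\theta_n(h_n-h_{n-1})+2\lambda_n\Phi(y_n)+\|r_n\|^2-\|a_n\|^2\le\theta_n(1+\theta_n)\|d_n\|^2.\tag{3.2}$$

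*Proof.* By (3.1),
$$2\lambda_n\Phi(y_n)\le2\langle v_n,y_n-p\rangle=\|w_n-p\|^2-h_{n+1}-\|r_n\|^2+\|a_n\|^2.$$
Now insert $\|w_n-p\|^2=(1+\theta_n)h_n-\theta_nh_{n-1}+\theta_n(1+\theta_n)\|d_n\|^2$. □

### 3.1. A Lyapunov inequality

Fix $\theta\in(0,1]$, write $K=K(\theta)$, and let $k$ be the positive root of
$$2\theta k^2+(1+\theta)k=\theta.\tag{3.3}$$
Then (1.6) becomes
$$K=(1+\theta)^2+\theta^2+2\theta(1+\theta)k.\tag{3.4}$$
Put $N=(1+k)(1-2k)$, $b=1-2k^2$ and $m=2k(1+k)$. Equation (3.3) gives
$$\theta N=k,\qquad(1+\theta)N=b,\qquad(1-\theta)N=1-m.\tag{3.5}$$
In particular $0<N<1$, $m\le1$ and $k<2/5$. Define
$$\nu=2-b,\qquad W=2-b^2,\qquad U=\nu+\theta b=2-(1-\theta)b,\qquad\rho=k(1-\theta),$$
$$\zeta=\frac{2k}{1-2k}=\frac mN=\theta+\frac1N-1,\qquad P=\frac1{N^2}-2\theta,\qquad G=b\zeta^2.$$
By (3.4) and (3.5), $KN^2=1-k^2$. Substitution then gives
$$\nu K=N^{-2}+b\theta^2,\quad G=\nu(K-1)-2\theta b,\quad P-W=(N^{-1}-b)^2,\quad U-b\zeta=1-\theta.\tag{3.6}$$
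Finally, set
$$\eta=\frac G{P+\rho\zeta},\qquad\Gamma=\frac U\eta-\rho=\frac{UP+\rho\zeta(1-\theta)}G,\qquad\eta_0=\frac W\Gamma,$$
$$\widetilde K(\theta)=\max\Big\{K-\frac{2\theta b\kappa}\nu,\ 1+\frac GU\Big\}.$$
All these quantities depend continuously on $\theta\in(0,1]$.

**Lemma 3.2.** *We have $\eta,\eta_0\in(0,1]$ and*
$$P\eta_0\le WG/U,\qquad P(1-\eta_0)\le W,\qquad\widetilde K(\theta)<K(\theta).$$

*Proof.* Since $N^2P=b-2k(1-m)$ and $b-2k=1-m\ge0$,
$$N^2(P-G)=(1-m)\big(b(1+m)-2k\big)\ge0.$$
Thus $G\le P$ and $0<\eta\le1$. From $\theta\ge k\ge2k^2$ we get $1-\theta\le b$, so $1\le W\le U$. Also $P\ge W\ge1$ by (3.6).

The inequality $m\le1$ is equivalent to $k\zeta\le1$. Hence
$$0\le\rho\zeta(1-\theta)\le(1-\theta)^2\le(1-\theta)bP.$$
It follows that $UP/G\le\Gamma\le2P/G$, that is,
$$WG/2\le P\eta_0\le WG/U.$$
In particular $0<\eta_0\le1$.

To prove $P(1-\eta_0)\le W$, it now suffices to show $WG/2\ge P-W$. We have
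$$N^2\big(\tfrac12WG-(P-W)\big)=\tfrac12Wbm^2-(1-bN)^2=k^2(1-m)^2(1-6k^2+4k^4).$$
Indeed, the last two expressions both expand to
$$k^2(1-4k-6k^2+32k^3+8k^4-64k^5-24k^6+32k^7+16k^8).$$
The factored form is nonnegative because $k^2<1/6$.

Finally, $G<\nu(K-1)\le U(K-1)$ by (3.6). Together with $\kappa>0$, this gives $\widetilde K(\theta)<K$. □

Consider the positive definite quadratic form on $H\times H$
$$\begin{aligned}V(x,w)&=W\|w\|^2+\|x/N-bw\|^2\\&=N^{-2}\|x\|^2-2(1+\theta)\langle x,w\rangle+2\|w\|^2\\&=P\|x\|^2+2(1-\theta)\langle x,w-x\rangle+2\|w-x\|^2.\end{aligned}\tag{3.7}$$
For $t\in[0,\theta]$, let
$$\gamma(t)=\frac t\theta\,\eta+\Big(1-\frac t\theta\Big)\eta_0\in(0,1].$$

**Lemma 3.3.** *Let $x,w,X,y\in H$, $a=X-y$ and $r=w-y$. Assume that $\langle a,r\rangle\ge\kappa\|a\|^2$ and $Q:=\|r\|^2-\widetilde K(\theta)\|a\|^2\ge0$. Then, for every $t\in[0,\theta]$,*
$$V\big(X-\gamma(t)y,\ X+t(X-x)-\gamma(t)y\big)+2\Gamma\gamma(t)\langle w-X,y\rangle\le V(x,w)-Q.\tag{3.8}$$

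*Proof.* The left side is convex in $t$, so it is enough to consider the two endpoints.

*Case $t=\theta$.* Put
$$\widehat X=X+\theta(X-x),\qquad Z=\theta X+x/N-w,\qquad D(a,r)=2\theta b\langle a,r\rangle+\nu(\|r\|^2-K\|a\|^2).$$
By (3.7),
$$V(X,\widehat X)=N^{-2}\|X\|^2-2\theta(1+\theta)\langle X,x\rangle+2\theta^2\|x\|^2.$$
Comparing coefficients with the help of (3.5) and (3.6), we obtain
$$V(X,\widehat X)-V(x,w)+D(X,w)=-b\|Z\|^2.$$
The last line of (3.7) and the second identity in (3.6) give, respectively,
$$V(X-\eta y,\widehat X-\eta y)=V(X,\widehat X)-2\eta\Big\langle y,PX+\frac\rho N(X-x)\Big\rangle+P\eta^2\|y\|^2,$$
$$D(a,r)=D(X,w)-2U\langle y,w-X\rangle+2G\langle y,X\rangle-G\|y\|^2.$$
Combine these three identities, using $\Gamma\eta=U-\eta\rho$, $G-\eta P=\eta\rho\zeta$ and $\zeta+1-1/N=\theta$. The result is
$$\begin{aligned}&V(X-\eta y,\widehat X-\eta y)+2\Gamma\eta\langle w-X,y\rangle-V(x,w)+D(a,r)\\&\qquad=-b\|Z\|^2+2\eta\rho\langle y,Z\rangle-(G-P\eta^2)\|y\|^2.\end{aligned}\tag{3.9}$$
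Since $\eta\le1$ and $\rho\le k\le b\zeta$,
$$G-P\eta^2\ge\eta(G-P\eta)=\eta^2\rho\zeta\ge\eta^2\rho^2/b.$$
The right side of (3.9) is therefore at most $-b\|Z-\eta\rho y/b\|^2\le0$. The hypotheses give $D(a,r)\ge\nu Q\ge Q$, and (3.8) follows.

*Case $t=0$.* We have $X-\eta_0y=(1-\eta_0)X+\eta_0a$. By convexity and Lemma 3.2,
$$V(X-\eta_0y,X-\eta_0y)=P\|(1-\eta_0)X+\eta_0a\|^2\le W\|X\|^2+\frac{WG}U\|a\|^2.$$
Moreover,
$$2\Gamma\eta_0\langle w-X,y\rangle=W\big(\|w\|^2-\|X\|^2-\|r\|^2+\|a\|^2\big).$$
The sum is at most $W\|w\|^2-WQ\le V(x,w)-Q$. □

### 3.2. Weak convergence and rates

**Theorem 3.1.** *Assume (A1)–(A3), and let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 3.1. Suppose that*
$$\bar\theta:=\limsup_{n\to\infty}\theta_n<1\qquad\text{and}\qquad\delta^2K(\bar\theta)\le1.$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $F(y_n)-\min F=o(1/n)$.*

*Proof.* There is $\theta\in(\bar\theta,1)$ with $\delta^2\widetilde K(\theta)<1$. If $\bar\theta>0$, this follows from $\widetilde K(\bar\theta)<K(\bar\theta)$ and continuity. If $\bar\theta=0$, it follows from $\delta^2K(0)<1$ and $\widetilde K<K$. We use the constants of Section 3.1 for this $\theta$.

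By (3.1), there are $\varepsilon>0$ and $n_0$ such that
$$\theta_n\le\theta,\qquad\|a_n\|\le\|r_n\|,\qquad\|r_n\|^2-\widetilde K(\theta)\|a_n\|^2\ge\varepsilon\|r_n\|^2\qquad(n\ge n_0).$$
From now on $n\ge n_0$.

*Step 1: a decreasing energy.* Put $\gamma_n=\gamma(\theta_{n+1})$, so that $\gamma_n\ge\underline\gamma:=\min\{\eta,\eta_0\}>0$. Define
$$s_{n_0}=y_{n_0},\qquad s_{n+1}=(1-\gamma_n)s_n+\gamma_ny_n,$$
$$E_n=V(x_n-s_n,w_n-s_n)+2\Gamma\lambda_n\Phi(s_n).$$
Each $s_n$ lies in $\operatorname{dom}g$, so $0\le E_n<\infty$. By convexity, $\lambda_{n+1}\le\lambda_n$ and (3.1),
$$\lambda_{n+1}\Phi(s_{n+1})\le\lambda_n\Phi(s_n)+\gamma_n\lambda_n\big(F(y_n)-F(s_n)\big)\le\lambda_n\Phi(s_n)+\gamma_n\langle v_n,y_n-s_n\rangle.$$
Apply Lemma 3.3 with $t=\theta_{n+1}$ and
$$(x,w,X,y)=(x_n-s_n,\ w_n-s_n,\ x_{n+1}-s_n,\ y_n-s_n).$$
The arguments of $V$ on the left of (3.8) are then $x_{n+1}-s_{n+1}$ and $w_{n+1}-s_{n+1}$. Consequently
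$$E_{n+1}\le E_n-\varepsilon\|r_n\|^2.\tag{3.10}$$
Thus $\|r_n\|$, $\|a_n\|$ and $\|v_n\|$ are square summable. Since $d_{n+1}=\theta_nd_n-v_n$, Lemma 2.3(i) shows that $\|d_n\|$ is square summable too.

*Step 2: weak convergence.* We use the argument of Alvarez and Attouch [1]. Fix $p\in\Omega$ and put $\Delta_n=\max\{h_n-h_{n-1},0\}$. By (3.2),
$$h_{n+1}-h_n+2\lambda_n\Phi(y_n)\le\theta\Delta_n+2\|d_n\|^2.\tag{3.11}$$
Hence $\Delta_{n+1}\le\theta\Delta_n+2\|d_n\|^2$. Therefore $\sum\Delta_n<\infty$, and $\lim h_n$ exists. Summing (3.11) also gives $\sum\Phi(y_n)<\infty$.

Now $x_{n+1}-y_n\to0$, $\Phi(y_n)\to0$, and $F$ is weakly lower semicontinuous. So every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$, and Lemma 2.2 applies.

*Step 3: the rate.* The definition of $s_{n+1}$ gives
$$\Phi(s_{n+1})\le(1-\underline\gamma)\Phi(s_n)+\Phi(y_n),$$
$$\|x_{n+1}-s_{n+1}\|\le(1-\underline\gamma)\|x_n-s_n\|+\|d_{n+1}\|+\|a_n\|.$$
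By Lemma 2.3(i) and $w_n-x_n=\theta_nd_n$, the sequence $\{E_n\}$ is summable. It is nonincreasing, so $E_n=o(1/n)$.

From (3.7) and (3.10) we have $\|w_n-s_n\|^2\le E_n$ and $\|r_n\|^2\le E_n/\varepsilon$. Hence
$$\lambda_n\Phi(y_n)\le\lambda_n\Phi(s_n)+\langle v_n,y_n-s_n\rangle\le\frac{E_n}{2\Gamma}+2\|r_n\|\big(\|r_n\|+\|w_n-s_n\|\big)=O(E_n).$$
Since $\inf\lambda_n>0$, the rate follows. □

The case $\theta=1$ of Lemma 3.3 allows inertial parameters that tend to one.

**Theorem 3.2.** *Assume (A1)–(A3) and $\delta\le\delta_*=(3+2\sqrt3)^{-1/2}$. In Algorithm 3.1 let $\theta_n=(t_n-1)/t_{n+1}$, where*
$$t_n\ge1,\qquad t_{n+1}^2-t_{n+1}\le t_n^2,\qquad t_n\to\infty.$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $F(y_n)-\min F=O(t_{n+1}^{-2})$. For the choice (1.4), this rate is $O(1/n^2)$.*

*Proof.* For $\theta=1$ we have $k=N=(\sqrt3-1)/2$, $P=G=2+2\sqrt3$, $\eta=1$ and $\Gamma=2$. Thus $V(x,w)=P\|x\|^2+2\|w-x\|^2$. Put
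$$J_n=2\lambda_n\Phi(y_n)+(1+\sqrt3)\|a_n\|^2.$$
Since $\delta^2\widetilde K(1)<1$, Lemma 3.3 applies for large $n$, with $t=1$, to the points $x_n,w_n,x_{n+1},y_n$ translated by $-y_{n-1}$. It gives
$$P\|a_n\|^2+2\|d_{n+1}\|^2+4\langle v_n,y_n-y_{n-1}\rangle\le P\|a_{n-1}\|^2+2\theta_n^2\|d_n\|^2.$$
By (3.1) and $\lambda_n\le\lambda_{n-1}$,
$$J_n+\|d_{n+1}\|^2\le J_{n-1}+\theta_n^2\|d_n\|^2.\tag{3.12}$$
For large $n$ we also have $\|r_n\|^2\ge6\|a_n\|^2$. So, for $p\in\Omega$, (3.2) yields
$$h_{n+1}-h_n-\theta_n(h_n-h_{n-1})+J_n\le\theta_n(1+\theta_n)\|d_n\|^2.\tag{3.13}$$

Let $z_n=x_{n-1}+t_nd_n$. Then
$$\|z_n-p\|^2=h_{n-1}+t_n(h_n-h_{n-1})+t_n(t_n-1)\|d_n\|^2.$$
Multiply (3.12) by $t_{n+1}(t_{n+1}-1)$ and (3.13) by $t_{n+1}$, and add. Using $t_{n+1}\theta_n=t_n-1$, we get
$$\|z_{n+1}-p\|^2+t_{n+1}^2J_n\le\|z_n-p\|^2+(t_{n+1}^2-t_{n+1})J_{n-1}\le\|z_n-p\|^2+t_n^2J_{n-1}.$$
Thus $\mathcal E_n(p)=\|z_n-p\|^2+t_n^2J_{n-1}$ converges for every $p\in\Omega$. This proves the rate, and it shows that $a_n\to0$ and that $\{z_n\}$ is bounded. Since
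$$x_n=(1-1/t_n)x_{n-1}+z_n/t_n,\tag{3.14}$$
the sequence $\{x_n\}$ is bounded. As before, its weak sequential cluster points lie in $\Omega$.

We finish with the argument of [11, 8]. Let $p$ and $p'$ be two such points. Since $\mathcal E_n(p)-\mathcal E_n(p')$ converges, so does $\langle z_n,p-p'\rangle$. The assumptions imply $t_{n+1}\le t_n+1$, so $\sum1/t_n=\infty$. By (3.14) and Lemma 2.3(iii), $\langle x_n,p-p'\rangle$ converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

### 3.3. Necessity of the parameter condition

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where $\mathbb C$ has the inner product $\langle\xi,\xi'\rangle=\operatorname{Re}(\xi\overline{\xi'})$. The next lemma realizes finitely many prescribed planar moves as steps of the algorithm.

**Lemma 3.4.** *Let $u\in\mathbb C$. For $j$ in a finite index set, let $\chi_j\in\mathbb C$, and let $C_j\subset\mathbb C$ be a closed disc, possibly of radius zero, with centre $\omega_j\ne0$. Put $\sigma_j=\omega_j/|\omega_j|$ and $\beta_j=\langle\omega_j-\chi_j,u\rangle$. Assume that, for all $j$, all $w\in C_j$ and all $i\ne j$:*

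*(a) $\langle\chi_j,w-\omega_j/2\rangle>0$ and $|\chi_j|<\delta|w|$;*

*(b) $\langle\sigma_j-\sigma_i,w\rangle>0$;*

*(c) $4|\langle w-\omega_j,u\rangle|<|\beta_i-\beta_j|$.*

*Then there are $f\in C^\infty(\mathbb R^3)$ and $g$ satisfying (A1)–(A3), and open sets $O_j\supset C_j\times\{0\}$, such that in Algorithm 3.1*
$$\lambda_n=1,\ w_n\in O_j\quad\Longrightarrow\quad x_{n+1}=(\chi_j,0),\ \lambda_{n+1}=1.$$

*Proof.* For $M>0$ and $\varepsilon\ge0$, put
$$e=(\varepsilon u,1),\qquad\tau_j=\varepsilon\beta_j,\qquad Y_j=\tau_je,\qquad X_j=(\chi_j,0),$$
$$p_j=\big(\omega_j-\chi_j+M\sigma_j,\ -\varepsilon M\langle\sigma_j,u\rangle-\tau_j/2\big).$$
Then $\langle p_j,e\rangle=\tau_j/2$. Define the affine functions
$$B_j(x)=\tau_j^2/4+\langle p_j,x-Y_j\rangle,\qquad A_j(x)=B_j(x)+\langle X_j-Y_j,\ x-(\omega_j/2,0)\rangle.$$

*Construction of $f$.* For $\varepsilon=0$ we have $Y_j=0$ and
$$B_j(w,0)=\langle\omega_j-\chi_j+M\sigma_j,w\rangle,\qquad A_j(w,0)=B_j(w,0)+\langle\chi_j,w-\omega_j/2\rangle.$$
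By (a), (b) and compactness, we can fix $M$ so large that each $A_j$ is strictly larger than all the other affine functions on $C_j\times\{0\}$. By (a), we also have
$$A_i(Y_j)<B_j(Y_j)\ \text{ for all }i,j,\qquad\|X_j-Y_j\|<\delta\|x-Y_j\|\ \text{ for }x\in C_j\times\{0\}.\tag{3.15}$$
Fix $\varepsilon>0$ so small that all these strict inequalities persist. By (c), the $\tau_j$ are now distinct, and
$$B_j(Y_j)-B_i(Y_j)=(\tau_j-\tau_i)^2/4>0\qquad(i\ne j).$$
Hence the convex Lipschitz function $\max_i\max\{A_i,B_i\}$ equals $A_j$ near $C_j\times\{0\}$ and equals $B_j$ near $Y_j$.

Let $f$ be its convolution with a smooth even probability density of sufficiently small support. Then $f$ is convex and $C^\infty$, its gradient is Lipschitz, and
$$\nabla f(Y_j)=p_j,\qquad\nabla f=p_j+X_j-Y_j\ \text{ near }C_j\times\{0\}.\tag{3.16}$$

*Construction of $g$.* Let $\varphi$ be the piecewise affine interpolant of $t^2/4$ at the nodes $\tau_j$, extended by $+\infty$ outside their convex hull. Put $g(te)=\varphi(t)$, and $g=+\infty$ off the line $\mathbb Re$. Then (A2) holds, and (A1) holds because $\operatorname{dom}g$ is compact. Moreover,
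$$\partial g(Y_j)=\{v:\langle v,e\rangle\in\partial\varphi(\tau_j)\},$$
and $\partial\varphi(\tau_j)$ contains every number within distance $\frac14\min_{i\ne j}|\tau_i-\tau_j|$ of $\tau_j/2$.

*Verification.* For $x=(w,0)$ with $w\in C_j$, (3.16) gives
$$\langle x-\nabla f(x)-Y_j,e\rangle=\langle x-X_j-p_j,e\rangle=\tau_j/2+\varepsilon\langle w-\omega_j,u\rangle.$$
By (c), this number lies in the interior of $\partial\varphi(\tau_j)$. So there is an open set $O_j\supset C_j\times\{0\}$ on which $\operatorname{prox}_g(x-\nabla f(x))=Y_j$ and on which the second relations in (3.15) and (3.16) hold.

If $\lambda_n=1$ and $w_n\in O_j$, then $y_n=Y_j$ and $\nabla f(w_n)-\nabla f(y_n)=X_j-Y_j$. Hence $x_{n+1}=X_j$, and (3.15) gives $\lambda_{n+1}=1$. □

**Theorem 3.3.** *Let $\lambda_1>0$ and $\delta\in(0,1)$. Let $\{\theta_n\}$ be any nonnegative sequence with $\theta_n\to\theta\in(0,1]$ and $\delta^2K(\theta)>1$. Then there are $f\in C^\infty(\mathbb R^3)$ and $g$ satisfying (A1)–(A3), and a nonempty open set of starting points $x_0=x_1$, for which the sequence $\{x_n\}$ of Algorithm 3.1 is eventually periodic and does not converge.*

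*Proof.* Dividing $f$ and $g$ by $\lambda_1$ reduces the claim to $\lambda_1=1$. Since $x_0=x_1$, we may also assume $\theta_1=0$.

*Step 1: the cycle.* Let $k$ be given by (3.3). For $q=e^{\mathrm i\alpha}$, $c=\cos\alpha$ and $\mu=1+\theta-\theta/q$, we have
$$\langle q,\mu\rangle=(1+\theta)c-\theta(2c^2-1),\qquad|\mu|^2=(1+\theta)^2+\theta^2-2\theta(1+\theta)c.$$
The first expression is concave in $c$, vanishes at $c=-k$ and is positive at $c=0$. The second equals $K(\theta)$ at $c=-k$, by (3.4). Since $k<1/2$, we can choose a rational multiple $\alpha\in(\pi/2,2\pi/3)$ of $\pi$, with $c$ slightly larger than $-k$, such that
$$\langle q,\mu\rangle>0,\qquad\delta|\mu|>1.$$
For $j$ modulo the order of $q$, put $\omega_j=\mu q^j$ and $\chi_j=q^{j+1}$. The directions $\sigma_j$ are distinct, and so are the vectors $\omega_j-\chi_j=(\mu-q)q^j$. Choose $u\ne0$ so that the $\beta_j$ are distinct. Conditions (a)–(c) then hold for discs $C_j$ of any sufficiently small common radius $R_0>0$.

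Consider the closed subset of the unit circle
$$\Sigma=\{\sigma:\ |\sigma|=1,\ \langle\sigma_j-\sigma,w\rangle\le0\text{ for some }j\text{ and some }w\in C_j\}.$$
As $R_0\downarrow0$, it decreases to the finite set $\{\sigma_j\}$. Fix $R_0$ so small that, in addition, $\Sigma\cup(-\Sigma)$ has length less than $\pi/4$.

Next fix $n_0\ge2$ such that $\theta_n>0$ and $2|\theta_n-\theta|\le R_0$ for $n\ge n_0$. Put $\xi_n=q^n$ for $n\ge n_0$. For $n>n_0$, the point $\xi_n+\theta_n(\xi_n-\xi_{n-1})$ lies in the disc with centre $\mu q^n$, and the target $\chi$ of that disc is $\xi_{n+1}$.

*Step 2: reaching the cycle.* We choose $\xi_{n_0-1},\dots,\xi_1$ in this order. Along the way we add one disc of radius zero for each of the iterations $1,\dots,n_0$, preserving (a)–(c).

Suppose that $\xi_l$ has been chosen for all $l>n$. Take a unit vector $\sigma$ such that the oriented angle from $\sigma$ to $\xi_{n+1}$ lies in $(\pi/4,\pi/2)$. This arc has length $\pi/4$. We can therefore require also that $\pm\sigma\notin\Sigma$, that $\pm\sigma$ differ from the directions of all centres introduced so far, and that $\langle\sigma,u\rangle\ne0$.

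The oriented angle from $\xi_{n+1}$ to $\xi_{n+2}$ is either $\alpha$ or a number in $(\pi/4,\pi/2)$. Hence
$$\langle\sigma,\xi_{n+1}\rangle>0,\qquad\langle\sigma,\xi_{n+2}\rangle<0.\tag{3.17}$$
Put $\xi_n=R\sigma$ with $R>0$, and add the following pairs $(\omega,\chi)$:

- if $\theta_{n+1}>0$, the pair $\big((1+\theta_{n+1})\xi_{n+1}-\theta_{n+1}R\sigma,\ \xi_{n+2}\big)$, for iteration $n+1$;
- if $\theta_n=0$, the pair $(R\sigma,\ \xi_{n+1})$, for iteration $n$.

By (3.17), the new pairs satisfy (a) for large $R$. As $R\to\infty$, the directions of their centres tend to $-\sigma$ and $\sigma$, respectively. So (b) holds for the enlarged family when $R$ is large. Their numbers $\beta$ tend to infinity in absolute value, with opposite signs if both pairs are present, so (c) holds as well. Fix such an $R$.

Since $\theta_1=0$ and $\theta_{n_0}>0$, each of the iterations $1,\dots,n_0$ receives exactly one pair.

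*Step 3: conclusion.* Apply Lemma 3.4 to the resulting finite family, and start from $x_0=x_1=(\xi_1,0)$. By induction, $\lambda_n=1$ and $x_n=(\xi_n,0)$ for all $n\ge1$. Thus $x_n=(q^n,0)$ for $n\ge n_0$, where $q\ne1$ is a root of unity.

A small change of the starting point keeps $w_1$ and $w_2$ in their sets $O_j$, and therefore leaves $x_n$ unchanged for $n\ge2$. □

Call the parameters $(\delta,\{\theta_n\})$ *admissible* if Algorithm 3.1 converges weakly to a minimizer for every real Hilbert space, all $f,g$ satisfying (A1)–(A3), every $\lambda_1>0$ and every starting point.

**Corollary 3.1.** *Let $\delta\in(0,1)$ and $\theta_n\ge0$.*

*(i) If $\theta_n\to\theta\in[0,1)$, the parameters are admissible if and only if $\delta^2K(\theta)\le1$.*

*(ii) If $\theta_n$ is given by (1.4), or if $\theta_n=(n-1)/(n+\alpha-1)$ with $\alpha\ge3$, the parameters are admissible if and only if $\delta\le(3+2\sqrt3)^{-1/2}$.*

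*Proof.* Part (i) follows from Theorems 3.1 and 3.3, the inequality being automatic when $\theta=0$. In (ii) we have $\theta_n\to1$, so Theorem 3.3 gives necessity. Theorem 3.2 gives sufficiency, with $t_n=(n+\alpha-2)/(\alpha-1)$ for the second choice. □

**Remark 3.2.** If $\lambda_1\le\delta/L$, the stepsize stays constant, so Theorems 3.1 and 3.2 also cover such constant stepsizes. Theorem 3.3 concerns the adaptive rule, which tests $\nabla f$ only on the pairs $(w_n,y_n)$. We do not claim necessity under the extra restriction $\lambda_1\le\delta/L$, or in dimensions one and two.

**Remark 3.3.** Weak convergence cannot be replaced by strong convergence. Bauschke and Tung [5, Corollary 4.3 and Remark 5.4] give a convex function $\psi$ with $1$-Lipschitz gradient and unique minimizer $0$ on which Nesterov's method with stepsize $1$ stays bounded away from $0$, for every nonnegative inertial sequence. By Moreau's characterization of proximal mappings (see [4]), $I-\nabla\psi=\operatorname{prox}_g$ for some $g$ satisfying (A2). With this $g$, $f=0$ and $\lambda_1=1$, Algorithm 3.1 is that iteration.

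## 4. Parameter choice in image deblurring

The deblurring model of [12] is problem (1.1) with
$$f(x)=\tfrac12\|Ax-y^{\mathrm{obs}}\|_2^2,\qquad g(x)=\tau\|x\|_1,\qquad\tau>0,$$
where $A$ is the blur matrix and $y^{\mathrm{obs}}$ is the observed image. It satisfies (A1)–(A3) in a finite-dimensional space, so our convergence theorems give convergence in norm. We report no new experiments. Table 1 evaluates the theoretical bounds.

**Table 1.** Upper bounds on the limiting inertia, rounded to three decimals.

| $\delta$ | Theorem 3.1 of [12] | Condition (1.5) of [9] | $\delta^2K(\theta)\le1$ |
|---|---|---|---|
| 0.4 | 0 | 0.216 | 0.975 |
| 0.5 | 0 | 0.186 | 0.677 |
| 0.7 | 0 | 0.121 | 0.322 |
| 0.9 | 0 | 0.046 | 0.098 |

For $\delta\le\delta_*$, every nonnegative sequence with $\limsup\theta_n<1$ is allowed.

With the value $\delta=0.5$ used in [12], the inertia need not be switched off after 1000 iterations. It may afterwards vary arbitrarily in $[0,0.677]$, and the objective error is $o(1/n)$. With $\delta=0.39$, FISTA's inertia can be kept throughout, and the error is $O(1/n^2)$.

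The combination of $\delta=0.5$ with the untruncated sequence (1.4) has no convergence guarantee under (A1)–(A3) alone, by Theorem 3.3. The function $f$ in that theorem is not quadratic, so it does not show failure on the deblurring model itself.

## 5. Conclusions

For nonnegative inertial parameters with a limit $\theta<1$, the adaptive inertial Tseng-type method converges weakly on all problems satisfying (A1)–(A3) exactly when $\delta^2K(\theta)\le1$. The same inequality at $\theta=\limsup\theta_n<1$ is sufficient for nonconvergent parameters and gives the rate $o(1/n)$. For FISTA's inertia, the exact condition is $\delta\le(3+2\sqrt3)^{-1/2}$, and the rate is $O(1/n^2)$. We have not determined the exact region in dimensions one and two, or for constant stepsizes chosen from a known Lipschitz constant.
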